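# Instance-Optimal Node-Private Inference for Balanced Block Models, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgs, Chayes, Smith and Zadik found that the parameter of an Erdős–Rényi graph can be estimated under $\epsilon$-node differential privacy at almost no cost, even when $\epsilon$ is as small as $n^{-1/2}$. We show that the same holds for the entire distribution of a stochastic block model with hidden labels. We assume a fixed number of blocks, block masses bounded below, and edge probabilities that are $0$, $1$, or in $[1/n,1-1/n]$. The blocks need not be separated or identifiable.

For $1/n\le\epsilon\le1$, our algorithm takes a graph on $n\operatorname{polylog}n$ vertices and outputs a model whose $n$-vertex graphs are within Kullback–Leibler divergence $o(1+1/(\epsilon^2n))$ of the truth. No $\epsilon$-node-private algorithm on $n$ vertices can tell such close models apart. For $\epsilon\ge n^{-1/2}$, no algorithm at all can. We also determine, up to polylogarithmic factors, the private sample complexity of testing between any two such models. Both results come from a converse to Marton's transportation inequality in the rewiring metric. The algorithm uses exhaustive search. With $n^{1+\nu}$ vertices, for any fixed $\nu>0$, it can use polynomial-size semidefinite programs instead.

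## 1 Introduction

The curator of a sensitive network would like to fit a model once, publish it, and let others study synthetic networks drawn from it. How much statistical power is lost if the published model must hide each individual together with all of their connections?

**Block Models and the Rewiring Metric.** A $k$-block model $W=(\pi,B)$ gives each vertex $u$ an independent hidden type $x_u\sim\pi$ in $[k]$. It then joins $u$ and $v$ with probability $B_{x_ux_v}$, independently over pairs. Write $G_n(W)$ for the law of the resulting graph on $n$ vertices.

The *rewiring distance* $d(G,G')$ is the size of a smallest vertex set meeting every pair on which $G$ and $G'$ differ. An algorithm $\mathcal A$ is *$\epsilon$-node-DP* if, for all graphs $G,G'$ and all events $E$,
$$\Pr(\mathcal A(G)\in E)\le e^{\epsilon d(G,G')}\Pr(\mathcal A(G')\in E).$$

**Private Algorithms for Network Models.** Borgs, Chayes, Smith and Zadik [1], improving [2], estimate block models in the $\delta_2$ metric. Their squared error includes a privacy term $k^2\log n/(n\epsilon)$, which was later attained in polynomial time for fixed $k$ [3].

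For one block, [1] proves something much finer: the density can be estimated with squared error $\tilde O(n^{-2}+\epsilon^{-2}n^{-3})$. This is the nonprivate error multiplied by $1+1/(\epsilon^2n)$. Efficient algorithms and a nearly matching lower bound followed [4, 5]. Private recovery of the labels themselves is a different problem, studied in [6].

These results leave open the cost of most questions about a model with two or more blocks. The $\delta_2$ guarantees permit an error of $n^{-1/2}$ in the density of a dense graph, which is visible in a synthetic graph with only about $\sqrt n$ vertices. A generic alternative splits the vertices into groups [7] and applies private hypothesis selection [8]. It multiplies the required number of vertices by about $1/\epsilon$.

**Instance Optimality.** For independent samples, Canonne, Kamath, McMillan, Smith and Ullman [9] determined the private sample complexity of every simple testing problem; see [10] for estimation. Hidden types make the edges of a graph dependent, so that theory does not apply here. Even without privacy, the closest results we know compare a block model with an Erdős–Rényi graph [11, 12].

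### 1.1 Contributions

All results in this subsection assume that $k$ is fixed, that block masses are at least a fixed $\gamma>0$, and that edge probabilities lie in $\{0,1\}\cup[1/n,1-1/n]$. Constants depend on $k$ and $\gamma$, and logarithmic exponents depend on $k$. Let $\mathrm{KL}_n(W\|W')$ be the divergence of $G_n(W)$ from $G_n(W')$.

**One Release for Every Question.**

**Theorem 1 (Informal).** *For $1/n\le\epsilon\le1$, an $\epsilon$-node-DP algorithm given $n\operatorname{polylog}n$ vertices outputs, with high probability, a model $\hat W$ with*
$$\mathrm{KL}_n(W\|\hat W)=o\Big(1+\frac1{\epsilon^2n}\Big).$$
*No $\epsilon$-node-DP algorithm on $n$ vertices can distinguish two models this close.*

Thus the factor found in [1] for one parameter of one model governs every functional of every model in the class. At $\epsilon=n^{-1/2}$, faithful synthetic networks on $n$ vertices can be learned from $\tilde O(n)$ vertices, where splitting uses $\tilde O(n^{3/2})$.

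**The Sample Complexity of Testing.** Section 2 defines an explicit discrepancy $\tau_n(W,W')$ through the densities of colored trees.

**Theorem 2 (Informal).** *For $\epsilon\le1$, and up to a polylogarithmic change in $n$, the following are equivalent:*

- *an $\epsilon$-node-DP test on $n$ vertices distinguishes $W$ from $W'$;*
- *$\min\{n,\mathrm{KL}_n\}\gtrsim1+1/(\epsilon^2n)$;*
- *$\tau_n\gtrsim n^{-1/2}+1/(\epsilon n)$.*

Taking $\epsilon=1$ gives the nonprivate sample complexity too. Corollary 4.3 derives an infinite sequence of rates, the first of which is the Erdős–Rényi rate.

**A Reverse Transportation Inequality.** Let $w_n$ be the least expected fraction of vertices that must be rewired to turn $G_n(W)$ into $G_n(W')$. Marton's inequality [13] gives $2nw_n^2\le\mathrm{KL}_n$.

**Theorem 3 (Informal).** *For $N=n\operatorname{polylog}n$, we have $\min\{n,\mathrm{KL}_n\}\le Cnw_N^2+o(1)$.*

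**Techniques.** We first show that trees account for essentially all the divergence between two nearby models. The proof uses the cavity method (see [14]), applied to the *difference* of two posteriors, so neither posterior has to be computed. The conclusion resembles moment comparison for Gaussian mixtures [15]. Equality of tree densities is known as fractional isomorphism [16].

We then show that rewiring $S$ vertices changes a normalized tree count by about $S$ at most, if both graphs are typical. Restricting to typical graphs is the idea of [1]. Scores that measure the distance to a typical input, and their sum-of-squares relaxations, follow [17, 5]. We count trees by color-coding [18].

**Scope.** The gain over splitting is a factor of about $1/\epsilon$, so it matters when $\epsilon$ is polynomially small. This is the regime of protecting large groups or making many releases. We do not treat growing $k$. The logarithmic exponents are large and not optimized.

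## 2 Notation and Preliminaries

Fix $k$ and $\gamma>0$. Let $\mathcal W_n$ be the set of $k$-block models with all $\pi_x\ge\gamma$ and all entries of $B$ in $\{0,1\}\cup[1/n,1-1/n]$. Rows of $B$ may coincide, and its entries may have different orders of magnitude.

Positive constants $c,C$ and the phrase "$n$ large" depend only on $k,\gamma$, and on $\nu$ in the semidefinite version. Put
$$\ell=\lceil\log n\rceil,\qquad m=n\ell^2,\qquad \omega=\frac1{\ell\sqrt n},\qquad r_n=\frac1{\sqrt n}+\frac1{\epsilon n}.$$
The *sensitivity* of a function of graphs is its Lipschitz constant for $d$.

**Distances between Models.** Define
$$w_n=\frac1n\min\mathbb E\,d(G,G'),\qquad \kappa_n=\min\Big\{1,\sqrt{\mathrm{KL}_n(W\|W')/n}\Big\},$$
where the first minimum is over couplings of $G_n(W)$ and $G_n(W')$.

**Tree Discrepancy.** A *frame at scale $q$* for $W,W'$ consists of a set of colors, surjections $\chi,\chi'$ from $[k]$ onto it, and a symmetric matrix $p_{\alpha\beta}\in[0,1]$. Write $\sigma_{\alpha\beta}^2=p_{\alpha\beta}(1-p_{\alpha\beta})$. We require
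$$|B_{xx'}-p_{\alpha\beta}|\le\min\{\sigma_{\alpha\beta}/\sqrt q,\ \sigma_{\alpha\beta}^2/2\}\qquad\text{when }\chi(x)=\alpha,\ \chi(x')=\beta,$$
and the same for $B'$ and $\chi'$. Set $F_{xx'}=\sqrt q\,(B_{xx'}-p_{\alpha\beta})/\sigma_{\alpha\beta}\in[-1,1]$, with $0/0=0$.

Let $T$ be a tree with $|T|\ge1$ nodes and $e(T)$ edges, whose node $i$ has color $\alpha_i$. With independent $x_i\sim\pi$, define
$$t(T,W)=\mathbb E\prod_i\mathbf 1\{\chi(x_i)=\alpha_i\}\prod_{ij\in T}F_{x_ix_j},\qquad
\tau_q=\min\Big\{1,\ \inf_{\text{frames}}\sup_T|t(T,W)-t(T,W')|\Big\}.$$
One-node trees record the masses of the colors. If no frame exists, then $\tau_q=1$.

**Lemma 2.1 (Standard facts).** *For all block models:*

1. *If $g$ has sensitivity $1$ on $n$-vertex graphs, then $\Pr(|g-\mathbb Eg|>t)\le2e^{-2t^2/n}$.*
2. *$w_n\le\min\{1,\sqrt{\mathrm{KL}_n/2n}\}$.*
3. *$w_n$ and $\tau_n$ are nondecreasing in $n$, and $\kappa_{jn}\ge\kappa_n$ for integers $j\ge1$.*
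4. *The outputs of an $\epsilon$-node-DP algorithm under $G_n(W)$ and $G_n(W')$ have total variation distance at most $\min\{\epsilon nw_n,\sqrt{\mathrm{KL}_n/2}\}$.*

*Proof.* Group each vertex's type with the uniform variables that decide its edges to earlier vertices. These groups are independent, and changing one rewires one vertex. McDiarmid's bound [19] gives $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{nt^2/8}$, which implies (1). The variational formula for KL and Kantorovich duality then give (2).

For (3), restrict a coupling to a uniformly random vertex subset to see that $w_n$ is monotone. A frame remains a frame at every smaller scale, with smaller differences of tree densities. Disjoint induced subgraphs are independent, so $\mathrm{KL}_{jn}\ge j\,\mathrm{KL}_n$.

For (4), the probability of an output event has sensitivity at most $1-e^{-\epsilon}\le\epsilon$. The other bound is Pinsker's inequality. ∎

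## 3 Private Estimation of Block Models

**Model.** The analyst observes $G\sim G_N(W)$ for an unknown $W\in\mathcal W_n$, where
$$L=\lambda^{12},\qquad N=nL^{2k^4}.$$
In the *exact version*, $\lambda=\ell$, so $N=n\operatorname{polylog}n$. In the *semidefinite version*, we fix $\nu\in(0,1]$ and take $\lambda=\ell\lceil n^{\nu/(50k^4)}\rceil$, so $N\le n^{1+\nu}$ for large $n$.

### 3.1 Main Algorithm

The algorithm uses the following statistics, constructed in Section 7.

**Proposition 3.1.** *Let $n$ be large and $W,W'\in\mathcal W_n$. There are $M\in[nL,N]$ and a function $g_{WW'}\ge0$ of the subgraph on the first $M$ vertices, with sensitivity $1/M$, such that*
$$\Pr\nolimits_W(g_{WW'}=0)\ge0.9,\qquad \Pr\nolimits_{W'}(g_{WW'}\ge c\tau_m-\omega)\ge0.9 .$$
*In the semidefinite version, $g_{WW'}$ is the value of an explicit semidefinite program of size $n^{O(1)}$.*

Let $\Theta\subset\mathcal W_n$ be a grid of size $N^{O(k^2)}$ that approximates every member of $\mathcal W_n$ within $N^{-10}$ in each parameter.

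> **Algorithm 1.** For each $U\in\Theta$, compute $\mathrm{Score}(U)=\max_{U'\in\Theta}g_{UU'}(G)$. Output $\hat W=U$ with probability proportional to $\exp(-\epsilon nL\,\mathrm{Score}(U)/2)$.

The semidefinite version evaluates polynomially many programs of polynomial size, with exponents depending on $k$ and $\nu$. We work with real numbers and do not track bit precision.

**Main Result.**

**Theorem 3.2.** *Let $n$ be large and $1/n\le\epsilon\le1$. Both versions of Algorithm 1 are $\epsilon$-node-DP on all $N$-vertex graphs. For every $W\in\mathcal W_n$, with probability at least $1-3/n$,*
$$\mathrm{KL}_n(W\|\hat W)\le\frac C{\ell^2}\Big(1+\frac1{\epsilon^2n}\Big).\tag{3.1}$$
*This remains true if an adversary first rewires up to $\max\{\sqrt n,1/\epsilon\}$ vertices of the input.*

**Consequences.** For any map $\psi$ from $\mathcal W_n$ to a metric space, let
$$\Omega_\psi(W)=\sup\Big\{\operatorname{dist}(\psi(W),\psi(W')):\ W'\in\mathcal W_n,\ \mathrm{KL}_n(W\|W')\le\tfrac1{100}\big(1+\tfrac1{\epsilon^2n}\big)\Big\}.$$

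**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *If $\epsilon\ge n^{-1/2}$, then on the event (3.1), $G_n(W)$ and $G_n(\hat W)$ have total variation distance at most $C/\ell$. Any algorithm on $N$ vertices with this guarantee needs $\epsilon\ge cn/N^{3/2}$.*
2. *On the event (3.1), $\psi(\hat W)$ has error at most $\Omega_\psi(W)$, simultaneously for all $\psi$.*
3. *For every $W$, $\psi$ and $R<\Omega_\psi(W)/2$, there is $W'\in\mathcal W_n$ with the following property. Every $\epsilon$-node-DP estimator of $\psi$ on $n$ vertices errs by more than $R$, with probability at least $0.45$, at $W$ or at $W'$.*

In the exact version, the necessary condition in (1) reads $\epsilon\ge n^{-1/2}/\operatorname{polylog}n$. Parts (2) and (3) are the sense in which the algorithm is instance-optimal.

## 4 Private Testing of Block Models

**Theorem 4.1 (Reverse transportation inequality).** *Let $n$ be large, $W,W'\in\mathcal W_n$, and $N=n\ell^{24k^4}$. Then*
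$$w_n\le\kappa_n,\qquad \kappa_n\le C(\tau_m+\omega),\qquad \tau_m\le C(w_N+\omega).$$

**Theorem 4.2.** *Let $n_0\ge3$, $W,W'\in\mathcal W_{n_0}$ and $0<\epsilon\le1$. Let $n_{\rm DP}$, $n_{\rm KL}$ and $n_{\rm tree}$ be the least $n\ge n_0$ for which, respectively:*

- *some $\epsilon$-node-DP test between $G_n(W)$ and $G_n(W')$ has both error probabilities at most $0.1$;*
- *$\kappa_n\ge r_n$;*
- *$\tau_n\ge r_n$.*

*Any two of these numbers, $x$ and $y$, satisfy $x\le Cy\log^Cy$.*

**Corollary 4.3.** *Fix finitely supported random variables $Y,Y'$ in $[-1,1]$ whose moments first differ at order $j\ge1$. For $0<\Delta\le1/16$, let $W$ have edge probabilities $\frac12+\Delta(Y_u+Y_v)$, where the $Y_u$ are independent copies of $Y$. Define $W'$ likewise from $Y'$. For $\epsilon\le1$, the private sample complexity is*
$$\tilde\Theta\Big(\Delta^{-2j/(j+1)}+(\epsilon\Delta^j)^{-2/(j+2)}+\epsilon^{-1}\Big),$$
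*with constants and logarithmic exponents depending on $Y,Y'$.*

The case $j=1$ includes the Erdős–Rényi rate of [1].

**The Assumptions Cannot Simply Be Dropped.** Let $W$ generate the empty graph.

- Let $W'$ add a block of mass $\beta$ joined to everything, and take $\epsilon=\sqrt\beta$. Then $\mathrm{KL}_n\ge n\beta$ and $w_n\le\beta$. Hence $n_{\rm KL}=O(1/\beta)$, while Lemma 2.1(4) gives $n_{\rm DP}=\Omega(\beta^{-3/2})$.
- Let $W'$ be Erdős–Rényi with parameter $\rho$, take $\epsilon=\rho^{1/4}$, and allow $n<1/\rho$. Then $\mathrm{KL}_n\ge\binom n2\rho$ and $w_n\le n\rho$. Hence $n_{\rm KL}=O(\rho^{-1/2})$, while $n_{\rm DP}=\Omega(\rho^{-5/8})$.

## 5 A General Cavity Technique

The bound on divergence by trees needs neither finitely many types nor balanced blocks, so we state it separately.

**The Model.** Each vertex of $[n]$ has a known color, and $p_{\alpha\beta},\sigma_{\alpha\beta}$ are as above. Each color has its own arbitrary probability space of types. A *$\delta$-weak perturbation* draws independent hidden types $x_u$ from these spaces. It joins vertices $u,v$ of colors $\alpha,\beta$ with probability
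$$p_{\alpha\beta}+\frac{\sigma_{\alpha\beta}}{\sqrt n}f(x_u,x_v),$$
where $f$ is symmetric and $|f|\le\min\{\delta,\sigma_{\alpha\beta}\sqrt n/2\}$.

For a colored tree, put $\tilde t(T)=\mathbb E\prod_{ij\in T}f(x_i,x_j)$, with each $x_i$ drawn independently from the space of its color.

**Proposition 5.1.** *Let $P,P'$ be the graph laws of two $\delta$-weak perturbations with the same vertex colors and the same $p$, where $\delta\le1/16$. Their type spaces may differ. If $|\tilde t(T)-\tilde t'(T)|\le\tau\delta^{e(T)}$ for every colored tree $T$, then*
$$\mathrm{KL}(P\|P')\le150\,\delta^2(n\tau^2+1).$$

Both laws may be far from the unperturbed model in total variation.

## 6 Proof of Proposition 5.1

**Definitions and Notation.** Let $A$ be the adjacency matrix. Put $a_{uv}=(A_{uv}-p)/(\sigma\sqrt n)$, with $p,\sigma$ taken at the colors of $u,v$, and put $a_{uv}=0$ if $\sigma=0$. Let $\mathbb E_0$ denote expectation in the unperturbed model. Then $\mathbb E_0a_{uv}=0$ and $\mathbb E_0a_{uv}^2\le1/n$. Given the types, the pair $uv$ has likelihood ratio $1+a_{uv}f(x_u,x_v)\in[\frac12,\frac32]$.

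Write $\langle\cdot\rangle_U$ for posterior expectation under $P$ given the induced subgraph $G[U]$. Primes refer to $P'$. For $u\notin U$, put
$$R=\prod_{v\in U}\big(1+a_{uv}f(x_u,x_v)\big),\qquad Z=\mathbb E_{x_u}\langle R\rangle_U .$$
Given $G[U]$, the edges from $u$ to $U$ have density $Z$ with respect to the unperturbed law. From now on, $\mathbb E_0$ averages over these edges only. Write $a^J=\prod_{v\in J}a_{uv}$.

**An Auxiliary Lemma.**

**Lemma 6.1.** *If the coefficients $y_J$ depend only on $G[U]$, then*
$$\mathbb E_0\frac{(\sum_{J\subseteq U}y_Ja^J)^2}{Z}\le2\sum_J(4/n)^{|J|}y_J^2 .$$
*The same holds with $Z'$ in place of $Z$.*

*Proof.* By Jensen's inequality, $1/Z\le\mathbb E_{x_u}\langle1/R\rangle_U$. So it suffices to prove the bound with $R$ in place of $Z$, for fixed types. For a single pair,
$$\mathbb E_0\frac1{1+af}\le1+\frac{2\delta^2}n,\qquad\Big|\mathbb E_0\frac a{1+af}\Big|\le\frac{2\delta}n,\qquad\mathbb E_0\frac{a^2}{1+af}\le\frac2n .$$
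Hence
$$\mathbb E_0\frac{(y_0+y_1a)^2}{1+af}\le\Big(1+\frac{4\delta^2}n\Big)y_0^2+\frac4ny_1^2 .$$
Domination of positive semidefinite forms is preserved by tensor products, and $(1+4\delta^2/n)^n\le2$. ∎

**Main Lemma.** A *pattern in $U$* is a colored tree $T$ in which some nodes are pinned to distinct vertices of $U$ of the same colors. Let $I$ be the set of these vertices. Let $t_T(x_I)$ be the product of $f$ over the edges of $T$, averaged over the types of the unpinned nodes. Thus $|t_T|\le\delta^{e(T)}$. Define
$$\Delta(T,U)=\langle t_T\rangle_U-\langle t_T'\rangle'_U,\qquad\Gamma=\tau^2+1/n .$$

**Lemma 6.2.** *Every pattern satisfies $\mathbb E_P\Delta(T,U)^2\le16^{|I|}\delta^{2e(T)}\Gamma$.*

*Proof.* If $I=\varnothing$, this follows from the hypothesis on trees. Otherwise we induct on the size of the vertex set. Suppose the claim holds for all patterns in $U$, and let $T$ be a pattern in $U\cup\{u\}$ with $u\in I$. Write $i=|I|$ and $e=e(T)$.

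Expanding $R$ gives $Z-Z'=\sum_{J\ne\varnothing}a^J\Delta(\star_J,U)$. Here $\star_J$ is the star whose center is unpinned and has the color of $u$, and whose leaves are pinned to $J$. Lemma 6.1 and the induction hypothesis give
$$\mathbb E_P\mathbb E_0\frac{(Z-Z')^2}{Z}\le2\Gamma\sum_{j\ge1}\binom nj\Big(\frac{64\delta^2}n\Big)^j\le2\Gamma(e^{64\delta^2}-1)\le150\delta^2\Gamma.\tag{6.1}$$
The same bound holds with denominator $Z'$.

By Bayes' rule, $\langle t_T\rangle_{U\cup\{u\}}=H/Z$, where $H=\mathbb E_{x_u}\langle t_TR\rangle_U$. Consider the coefficient of $a^J$ in $H-H'$.

- If $J\cap I=\varnothing$, it equals $\Delta(T_J,U)$. The pattern $T_J$ is obtained by unpinning $u$ and attaching to that node new leaves pinned to $J$. It has $i-1+|J|$ pins and $e+|J|$ edges.
- If $J\cap I\ne\varnothing$, its absolute value is at most $2\delta^{e+|J|}$.

Lemma 6.1 therefore gives
$$\mathbb E_P\mathbb E_0\frac{(H-H')^2}Z\le\delta^{2e}\Big(2e^{64\delta^2}16^{i-1}\Gamma+8(i-1)\frac{4\delta^2}ne^{4\delta^2}\Big)\le\delta^{2e}\Gamma\,(3\cdot16^{i-1}+i-1).$$
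Finally,
$$\Delta(T,U\cup\{u\})=\frac{H-H'}Z-\frac{H'}{Z'}\cdot\frac{Z-Z'}Z,\qquad\Big|\frac{H'}{Z'}\Big|\le\delta^e .$$
Square this identity and integrate the edges at $u$ against their density $Z$. Since $150\delta^2\le1$, the expectation is at most $2\delta^{2e}\Gamma(3\cdot16^{i-1}+i)\le16^i\delta^{2e}\Gamma$. ∎

To prove Proposition 5.1, reveal the vertices one at a time. The conditional divergence of each new vertex's edges is at most the $\chi^2$-divergence $\mathbb E_0[(Z-Z')^2/Z']$. The chain rule and (6.1) give $\mathrm{KL}(P\|P')\le150\delta^2n\Gamma$. ∎

## 7 Proof of Proposition 3.1

**Choosing a Scale.** Let $\theta(p)=\arcsin\sqrt p$, and consider the scales $M=nL^j$ for $1\le j\le2k^4$. For two entries of $B$ or $B'$, the difference of their $\theta$-values has absolute value strictly between $1/(4\sqrt M)$ and $\sqrt L/(4\sqrt M)$ for at most one $j$. There are fewer than $2k^4$ pairs of entries, so we can fix a scale $M$ at which this never happens.

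Being within $1/(4\sqrt M)$ in $\theta$ is then an equivalence relation on the entries of the two matrices. Round each entry to a fixed representative of its class. The values $0$ and $1$ are equivalent to no other value. Every other representative has $\sigma^2\ge1/(2n)$, so $M\sigma^2\ge L/2$.

For $p,p'\in[0,1]$ with angles $\theta,\theta'$,
$$|p-p'|=|\sin(\theta-\theta')|\sin(\theta+\theta'),\qquad\max\{\sigma,\sigma'\}\le\sin(\theta+\theta')\le2\sigma+|\theta-\theta'| .$$
Hence an entry and its representative $p$, and two distinct representatives $p,p'$, satisfy
$$|B_{xx'}-p|\le\frac\sigma{\sqrt M}\le\frac{\sigma^2}2,\qquad|p-p'|\ge\frac{\max\{\sigma,\sigma'\}}8\sqrt{\frac LM}.\tag{7.1}$$

Give two blocks of $W$ the same color if their rounded rows agree. This produces a color map $\chi$ and a matrix $p$ with distinct rows. Do the same for $W'$, obtaining $\chi'$ and $p'$. An *isomorphism* is a bijection $\phi$ between the color sets that carries $p$ to $p'$. By (7.1), each isomorphism gives a frame at scale $M$, and hence at scale $m$.

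In this section, $F$ and $t(T,W)$ are computed from $\chi,p$ at scale $M$, and similarly for $W'$.

**Certificates.** Put $D=\lceil\log n/\log\lambda\rceil\le\ell$. Split $[M]$ into equal parts $V_1,\dots,V_\ell$. List the colored trees with $2\le|T|\le D$, one from each isomorphism class, with nodes numbered $1,\dots,|T|$. At most $(4k)^j$ of them have $j$ nodes.

Let $z_\alpha\in\{0,1\}^M$ be the indicators of a coloring of $[M]$, and let $b$ be a symmetric $M\times M$ matrix. Products of vectors are entrywise, and $|z|$ is the number of ones in $z$. For each listed tree and each directed edge $i\to j$, define recursively
$$\mu_{i\to j}=\mathbf 1_{V_i}\,z_{\alpha_i}\prod_{i'\sim i,\ i'\ne j}h_{i'\to i},\qquad h_{i\to j}=\mathbf 1_{V_j}\,(b\mu_{i\to j}).$$
Root the tree at node $1$. Define $\mu_{1\to0}$ in the same way, using all neighbors of the root. Its sum is
$$X_T=\sum_u\mu_{1\to0}(u)=\sum_{u_1\in V_1,\dots,u_{|T|}\in V_{|T|}}\ \prod_iz_{\alpha_i}(u_i)\prod_{ij\in T}b_{u_iu_j}.$$

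The pair $(z,b)$ is a *certificate for $W$* if:

- **(C1)** $b_{uv}=0$ whenever $u=v$ or the colors of $u,v$ have $\sigma=0$. Moreover, $\|b\|_{\rm op}\le1$ and $\|bz_\alpha\|_\infty\le1$ for all $\alpha$.
- **(C2)** $|z_\alpha|/M$ is within $\omega$ of the mass of color $\alpha$ in $W$.
- **(C3)** For every listed tree, all $\|h_{i\to j}\|_\infty\le1$, and $|X_T-M\ell^{-2e(T)-1}t(T,W)|\le\sqrt M$.

The certificate *describes $G$ on* $y\in\{0,1\}^M$ if, for all $u\ne v$ and all $\alpha,\beta$,
$$y_uy_vz_\alpha(u)z_\beta(v)\big(p_{\alpha\beta}+\ell\sqrt M\sigma_{\alpha\beta}b_{uv}-A_{uv}\big)=0.\tag{7.2}$$
Write $s=1-|y|/M$ for the fraction of vertices left undescribed.

**Main Lemmata.**

**Lemma 7.1.** *With probability at least $0.9$, a graph from $G_M(W)$ is described on all vertices by a certificate for $W$. The same holds for $W'$.*

*Proof.* Color $u$ by $\chi(x_u)$. Set $b_{uv}=(A_{uv}-p)/(\ell\sqrt M\sigma)$, except where (C1) requires zero. Given the types, the entries above the diagonal are independent, and (7.1) gives
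$$|b_{uv}|\le\ell^{-2},\qquad\mathbb Eb_{uv}=\frac{F_{x_ux_v}}{\ell M},\qquad\mathbb Eb_{uv}^2\le\frac2{\ell^2M}.$$

We use Bernstein's inequality [20]. If $Y$ is a sum of independent centered symmetric matrices of dimension at most $M$ and norm at most $R$, and $\|\mathbb EY^2\|\le V$, then
$$\Pr(\|Y\|\ge t)\le2M\exp\big(-t^2/(2V+2Rt/3)\big).$$
Take $R=V=2\ell^{-2}$ and $t=1/2$. Since $\|\mathbb Eb\|_{\rm op}\le1/\ell$, we get $\|b\|_{\rm op}\le1$ except with probability $2Me^{-\ell^2/20}$. The same bound applies to each coordinate of $b\mu$, for any fixed $\mu\in[-1,1]^M$.

This covers $bz_\alpha$. It also covers $h_{i\to j}$, by induction on the branch behind $i$: given the types, $\mu_{i\to j}$ is independent of the edges between $V_i$ and $V_j$, and it lies in $[-1,1]^M$ if the earlier bounds hold. There are $n^{O(1)}$ such conditions, so all hold with probability $1-o(1)$. Chebyshev's inequality gives (C2).

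Now average over the types as well. We have
$$\mathbb EX_T=(M/\ell)^{|T|}(\ell M)^{-e(T)}t(T,W)=M\ell^{-2e(T)-1}t(T,W).$$
Terms of $X_T$ on disjoint vertex sets are independent. Consider two terms that share exactly the vertices assigned to a nonempty node set $O$, which spans $e(O)\le|O|-1$ edges. Their covariance is at most $2M^{-2e(T)+e(O)}$, and there are at most $(M/\ell)^{2|T|-|O|}$ such pairs. Summing over $O$ gives $\operatorname{Var}X_T\le2M(2/\ell)^{|T|}$. So the last condition of (C3) fails with probability at most $\sum_{j\ge2}2(8k/\ell)^j=o(1)$. ∎

The next lemma is deterministic. Its bound is linear in $S$, whereas a direct use of the operator norm would give $\sqrt{MS}$.

**Lemma 7.2.** *Let $(z,b)$ and $(z',b')$ use the same colors. Suppose both satisfy $\|b\|_{\rm op}\le1$ and $\|h_{i\to j}\|_\infty\le1$ for all directed edges of $T$. If the colorings and the matrices agree after deleting $S$ vertices, then $|X_T-X_T'|\le C|T|^3S$.*

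*Proof.* Let $\xi$ be the indicator of the remaining vertices, viewed also as a diagonal matrix, and let $\bar\xi=1-\xi$. Since $\xi b\xi=\xi b'\xi$,
$$\xi(b\mu-b'\mu')=\xi b'\xi(\mu-\mu')+\xi b\bar\xi\mu-\xi b'\bar\xi\mu'.\tag{7.3}$$
All entries of all the vectors $\mu$ and $h$ lie in $[-1,1]$. Thus, in Euclidean norm,
$$\|\xi(h-h')_{i\to j}\|\le\|\xi(\mu-\mu')_{i\to j}\|+2\sqrt S .$$
Induction on the branch behind $i$ gives
$$\|\xi(\mu-\mu')_{i\to j}\|\le\sum_{i'\sim i,\ i'\ne j}\|\xi(h-h')_{i'\to i}\|\le2|T|\sqrt S.\tag{7.4}$$

For a node $i$ with parent $i^*$, put
$$Q_i=\langle h'_{i^*\to i},\ \xi(\mu-\mu')_{i\to i^*}\rangle,$$
where $1^*=0$ and $h'_{0\to1}=\mathbf 1$. Then $|X_T-X_T'-Q_1|\le2S$.

Expand the product defining $\mu_{i\to i^*}$ to first order around its primed factors. The remainder is a sum over pairs of children $j,j'$ of $i$. Each summand is $(h-h')_{j\to i}(h-h')_{j'\to i}$ multiplied by factors in $[-1,1]$. By (7.4),
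$$Q_i=\sum_{j\text{ child of }i}\langle\xi\mu'_{i\to j},\ b\mu_{j\to i}-b'\mu'_{j\to i}\rangle+O(|T|^2S).$$
By (7.3), the term for $j$ equals
$$\langle b'\xi\mu'_{i\to j},\,\xi(\mu-\mu')_{j\to i}\rangle+\langle b\,\xi\mu'_{i\to j},\,\bar\xi\mu_{j\to i}\rangle-\langle b'\xi\mu'_{i\to j},\,\bar\xi\mu'_{j\to i}\rangle .$$

The vector $\xi\mu'_{i\to j}$ is within $\sqrt S$ of $\mu'_{i\to j}$, and within $3|T|\sqrt S$ of $\mu_{i\to j}$. Replace it by $\mu'_{i\to j}$ in the first and third products, and by $\mu_{i\to j}$ in the second. At a cost of $O(|T|S)$, this gives
$$Q_j+\langle h_{i\to j},\bar\xi\mu_{j\to i}\rangle-\langle h'_{i\to j},\bar\xi\mu'_{j\to i}\rangle .$$
The last two terms have absolute value at most $S$ each. Therefore $Q_i=\sum_jQ_j+O(|T|^2S)$. Summing over the tree proves the lemma. ∎

**Lemma 7.3.** *Suppose a certificate $(z',b')$ for $W'$ describes $G$ on all vertices, and a certificate $(z,b)$ for $W$ describes $G$ on $y$. Then $\tau_m\le C(s+\omega)$.*

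*Proof.* A *cell* is a pair $I=(\alpha,\alpha')$ of colors, one from each model. Put $\zeta_I=yz_\alpha z'_{\alpha'}$ and $o_I=|\zeta_I|/M$. Cells $I=(\alpha,\alpha')$ and $J=(\beta,\beta')$, possibly equal, *conflict* if $p_{\alpha\beta}\ne p'_{\alpha'\beta'}$. Let $\eta=8\ell/\sqrt L$.

*Step 1: the colorings roughly match.* For conflicting cells, subtract the two descriptions (7.2), divide by $p_{\alpha\beta}-p'_{\alpha'\beta'}$, and sum over $u\ne v$. By (7.1), there are numbers $\eta_1,\eta_2\in[-\eta,\eta]$ such that
$$o_Io_J=\frac{\mathbf 1_{I=J}\,o_I+\eta_1\langle\zeta_I,b\zeta_J\rangle+\eta_2\langle\zeta_I,b'\zeta_J\rangle}M\le3\eta.\tag{7.5}$$

Every color $\alpha$ of $W$ satisfies $s+\sum_{\alpha'}o_{\alpha\alpha'}\ge\gamma/2$. By Cauchy–Schwarz, $s+\sum_{\alpha'}o_{\alpha\alpha'}^2\ge c$. The same holds for each color of $W'$. Multiply these inequalities, of which there are at most $2k$, and expand.

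A monomial containing $s$ is at most $s$. One containing two conflicting cells is at most $3\eta$. In any other monomial, the cells cover all colors of both models without conflict. Since $p$ and $p'$ each have distinct rows, these cells form the graph of an isomorphism. Writing $q_\phi=\prod_\beta o_{\beta,\phi(\beta)}$, we obtain
$$c\le s+\eta+\sum_{\phi}q_\phi.\tag{7.6}$$

*Step 2: few vertices are mismatched.* Fix an isomorphism $\phi$. Let $\xi=\sum_\beta\zeta_{\beta,\phi(\beta)}$, $\bar\xi=1-\xi$ and $s_\phi=|\bar\xi|/M$. Then $s_\phi$ is $s$ plus the sum of $o_I$ over the cells outside the graph of $\phi$.

Each such cell $I$ conflicts with some $J=(\beta,\phi(\beta))$, because rows are distinct. Since $\zeta_J=z_\beta-z_\beta\bar\xi$, condition (C1) gives
$$|\langle\zeta_I,b\zeta_J\rangle|\le|\zeta_I|+\tfrac12(|\zeta_I|+|\bar\xi|)\le2Ms_\phi .$$
The same bound holds for $b'$. The identity in (7.5) now gives $o_Iq_\phi\le o_Io_J\le4\eta s_\phi$. Sum over $I$ and use $4k^2\eta\le1/\lambda$:
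$$q_\phi s_\phi\le s+s_\phi/\lambda.\tag{7.7}$$

*Step 3: the tree densities match.* Identify the colors through $\phi$. The two certificates agree on the support of $\xi$. By Lemma 7.2 and (C3), every listed tree satisfies
$$|t(T,W)-t(T,W')|\le C|T|^3\ell^{2e(T)+1}(s_\phi+\omega).$$
Passing from scale $M$ to scale $m$ multiplies this difference by $(m/M)^{e(T)/2}\le\lambda^{-5e(T)}$. This absorbs the factor $|T|^3\ell^{2e(T)+1}$.

Trees with more than $D$ nodes have densities of absolute value at most $\lambda^{-5D}\le\omega$ at scale $m$. For one-node trees, (C2) bounds the difference by $s_\phi+2\omega$. Hence
$$\tau_m\le C(s_\phi+\omega).\tag{7.8}$$

If $s$ is at least half the constant in (7.6), the lemma follows from $\tau_m\le1$. Otherwise, since $\eta\to0$, some $q_\phi$ is bounded below by a positive constant. Then (7.7) gives $s_\phi\le Cs$, and (7.8) completes the proof. ∎

**Construction of the Statistic.** In the exact version, let $g_{WW'}(G)$ be the least $s$ for which some certificate for $W$ describes $G$ on a set of $(1-s)M$ vertices. Certificates exist by Lemma 7.1, so $y=0$ is always feasible.

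If a vertex $u$ is rewired, setting $y_u=0$ restores (7.2). The sensitivity is therefore at most $1/M$. Lemmas 7.1 and 7.3 give the two probability bounds of Proposition 3.1.

**The Semidefinite Version.** Here $D$ is bounded in terms of $k$ and $\nu$. Write (C1)–(C3) and (7.2) as polynomial equations in $y,z,b$ and auxiliary variables:

- Impose $y_u^2=y_u$, $z_\alpha(u)z_\beta(u)=\mathbf 1_{\alpha=\beta}z_\alpha(u)$ and $\sum_\alpha z_\alpha(u)=1$.
- Encode $\|b\|_{\rm op}\le1$ as $\mathrm{Id}-b^2=RR^{\mathsf T}$.
- Encode each scalar inequality $P\ge0$ by equating $P$ to the square of a new variable.

A *pseudo-expectation* $\tilde{\mathbb E}$ of degree $D'$ is a linear functional on polynomials of degree at most $D'$. It sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. For a large constant $D'=D'(k,D)$, define
$$g_{WW'}(G)=\inf\tilde{\mathbb E}s .$$
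This is a semidefinite program of size $n^{O(1)}$. Substituting $y_u=0$ into $\tilde{\mathbb E}$ shows that its sensitivity is at most $1/M$. Its value is zero whenever a certificate for $W$ describes all of $G$.

Now suppose a certificate $(z',b')$ for $W'$ describes all of $G$. Regard it as fixed, and regard $y,z,b$ as variables. In Lemma 7.2, use the squared form of each norm inequality. The derivations of (7.6), (7.7) and (7.8) then use only:

- polynomial identities modulo the equations;
- sums and products of nonnegative quantities;
- $\pm2\langle x,x'\rangle\le\|x\|^2+\|x'\|^2$ and $\|\sum_{i\le j}x_i\|^2\le j\sum_i\|x_i\|^2$;
- $\|bx\|^2\le\|x\|^2$, and $h^2x^2\le x^2$ for a factor $h$ constrained to $[-1,1]$.

Each of these inequalities is a sum of squares modulo the equations. So (7.6)–(7.8) have sum-of-squares proofs, with degrees and constants bounded in terms of $k,\gamma,D$.

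Only the final case distinction needs replacing. If $\tilde{\mathbb E}s$ is at least half the constant in (7.6), we are done as before. Otherwise some $\phi$ has $\tilde{\mathbb E}q_\phi\ge c$. Take a power of two $j\in[D,2D]$. Repeated Cauchy–Schwarz gives $\tilde{\mathbb E}q_\phi^j\ge c^j$. Iterating (7.7) gives
$$q_\phi^js_\phi\le2s+\lambda^{-j}\le2s+\omega .$$
Multiply (7.8) by $q_\phi^j$ and apply $\tilde{\mathbb E}$. We get $c^j\tau_m\le C(\tilde{\mathbb E}s+\omega)$, where $j$ is a constant. With Lemma 7.1, this proves Proposition 3.1. ∎

## 8 Proofs for Sections 3 and 4

**Proof of Theorem 4.1.** The first inequality follows from Lemma 2.1(2).

For the second, we may assume $\tau_m<1$. Choose a frame at scale $m$ in which all tree densities differ by at most $\tau=\tau_m+\omega$. Reveal the colors of the vertices, which can only increase the divergence. Color masses are at least $\gamma$ and differ by at most $\tau$, so the colors contribute at most $nk\tau^2/\gamma$.

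Given the colors, the two models are weak perturbations with $f=F/\ell$ and $f'=F'/\ell$. We have $\tilde t(T)=\ell^{-e(T)}t(T,W)/\Pi$, where $\Pi$ is the product of the masses of the node colors. Since $\Pi\ge\gamma^{|T|}$ and $|\Pi-\Pi'|\le|T|\tau$, every tree with an edge satisfies
$$|\tilde t(T)-\tilde t'(T)|\le\ell^{-e(T)}\gamma^{-|T|}(1+|T|)\tau\le\tau\delta^{e(T)},\qquad\delta=\frac3{\gamma^2\ell}.$$
For one-node trees the difference is zero. Proposition 5.1 now gives $\mathrm{KL}_n\le Cn\tau^2+C/\ell^2$, which is the second inequality.

For the third, take $M$ and $g$ from the exact version of Proposition 3.1. Couple $G\sim G_M(W)$ and $G'\sim G_M(W')$ optimally. By Markov's inequality and a union bound, with positive probability
$$g(G)=0,\qquad g(G')\ge c\tau_m-\omega,\qquad d(G,G')\le2Mw_M .$$
Hence $c\tau_m-\omega\le2w_M\le2w_N$. ∎

**Proof of Theorem 3.2.** Each score has sensitivity at most $1/(nL)$. Algorithm 1 is therefore an exponential mechanism [21] and is $\epsilon$-node-DP.

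Let $W_0\in\Theta$ approximate $W$. Every graph on at most $N$ vertices has probabilities under $W$ and $W_0$ that agree within a factor $1\pm N^{-6}$. At a cost of $N^{-6}$ in probability, we may assume that the input comes from $W_0$.

By Lemma 2.1(1), each $g_{UU'}$ is within $\omega$ of its mean, except with probability $2e^{-2M\omega^2}\le2e^{-\ell^{10}}$. Combine this with Proposition 3.1 and a union bound. With probability at least $1-1/n$,
$$\mathrm{Score}(W_0)\le2\omega,\qquad\mathrm{Score}(U)\ge g_{UW_0}\ge c\,\tau_m(U,W_0)-3\omega\quad\text{for all }U\in\Theta .$$

The adversary changes each score by at most $r_n/L$. With probability at least $1-1/n$, the selected score exceeds the minimum by at most
$$\frac{2\log(n|\Theta|)}{\epsilon nL}\le\frac{Cr_n}\ell .$$
Since $\omega\le r_n/\ell$, we obtain $\tau_m(W_0,\hat W)\le Cr_n/\ell$.

Theorem 4.1 gives $\kappa_n(W_0,\hat W)\le Cr_n/\ell$. This is less than $1$ because $r_n\le2$. Thus $\mathrm{KL}_n(W_0\|\hat W)\le Cnr_n^2/\ell^2$.

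Finally, under any model in $\mathcal W_n$, every nonzero probability of an $n$-vertex graph is at least $n^{-n^2}$. Replacing $W_0$ by $W$ therefore changes the divergence by $O(N^{-6}n^2\ell)$. This proves (3.1). ∎

**Proof of Corollary 3.3.** The first claim in (1) is Pinsker's inequality.

For the second claim, take the Erdős–Rényi models with parameters $\frac12$ and $\frac12+C/n$. For a large constant $C$, their $n$-vertex laws have total variation distance at least $0.9$. An algorithm with the stated guarantee thus distinguishes them. Their divergence on $N$ vertices is $O(N^2/n^2)$, so parts (2) and (4) of Lemma 2.1 force $\epsilon N^{3/2}/n\ge c$.

Part (2) follows from (3.1) and the definition of $\Omega_\psi$.

For (3), choose $W'$ in that definition with $\operatorname{dist}(\psi(W),\psi(W'))>2R$. By Lemma 2.1, the two output laws have total variation distance at most
$$\min\{1,\epsilon\sqrt n\}\sqrt{\mathrm{KL}_n/2}\le0.1 .$$
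The two success events are disjoint, so one of them has probability at most $0.55$ under its own model. ∎

**Proof of Theorem 4.2.** We prove a cycle of three bounds.

*From a test to divergence.* Suppose a private test exists on $n$ vertices. Lemma 2.1(4) gives $\mathrm{KL}_n\ge1$ and $\epsilon nw_n\ge0.8$. Hence $\kappa_{9n}\ge\kappa_n\ge r_n/3\ge r_{9n}$, and $n_{\rm KL}\le9n_{\rm DP}$. For $\epsilon=1$, the bound $\mathrm{KL}_n\ge1$ alone suffices, so this step also applies to nonprivate tests.

*From divergence to trees.* Let $n$ be a sufficiently large constant multiple of $n_{\rm KL}$. Then $\kappa_n\ge r_n$, and Theorem 4.1 gives $\tau_m\ge cr_n\ge r_m$. So $n_{\rm tree}\le n\ell^2$.

*From trees to a test.* Let $n$ be a sufficiently large constant multiple of $n_{\rm tree}$. Then $\tau_m\ge r_n$, and Theorem 4.1 gives $w_N\ge cr_n\ge c\ell r_N$. By Kantorovich duality, some function of sensitivity $1$ has means under the two models that differ by
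$$Nw_N\ge c\ell(\sqrt N+1/\epsilon).$$
Add Laplace noise of scale $1/\epsilon$ and compare the result with the midpoint of the means. This test is $\epsilon$-node-DP. By Lemma 2.1(1), both error probabilities are at most $0.1$. So $n_{\rm DP}\le N$. ∎

**Proof of Corollary 4.3.** Split atoms so that both models have the same number of blocks. We claim that
$$\tau_q\asymp\min\{1,(\Delta\sqrt q)^j\}.$$
By monotonicity, it suffices to treat $4\Delta\sqrt q\le1$.

For the upper bound, use the one-color frame $p=1/2$. The density of a tree with $e$ edges depends only on moments of order at most $e$, and its absolute value is at most $(4\Delta\sqrt q)^e$. So $\tau_q\le2(4\Delta\sqrt q)^j$.

For the lower bound, take any frame and write
$$\sqrt q\,(B-\tfrac12)=\sigma F+\sqrt q\,(p-\tfrac12).$$
The last term has absolute value at most $3$ and depends only on the colors. The density of the $j$-leaf star in this kernel is therefore a polynomial in colored tree densities. The polynomial is the same for both models and has bounded degree and coefficients. So the two star densities differ by at most $C\sup_T|t(T,W)-t(T,W')|$.

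Computed directly, their difference is
$$(\Delta\sqrt q)^j\big|\mathbb E(Y+\mathbb EY)^j-\mathbb E(Y'+\mathbb EY')^j\big|\ge(\Delta\sqrt q)^j\,|\mathbb EY^j-\mathbb EY'^j| .$$
This proves the claim. Solving $\tau_n\ge r_n$ for $n$ and applying Theorem 4.2 gives the stated rate. ∎
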